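\documentclass[nofootinbib]{revtex4}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Trace}{\mathrm{Tr}}
\newcommand{\Sig}[1]{\Sigma_Q^{(#1)}}
\newcommand{\dSig}[1]{\dot{\Sigma}_Q^{(#1)}}
\newcommand{\Th}[1]{\Theta_Q^{(#1)}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A one-induction proof of the neural tangent kernel theorem\\ for quantum-classical hybrid neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum-classical hybrid neural network (qcNN) feeds randomized measurements of a quantum state into a trainable classical network.
The main theorem of Nakaji, Tezuka, and Yamamoto says that, at infinite width, its tangent kernel is a time-invariant function of a projected quantum kernel.
Existing proofs of such theorems first treat the initialization and then bound the change of the kernel by a separate, longer argument.
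In this paper we remove that second argument.
We run the layerwise induction on a whole ball of parameters, where the kernel of each layer bounds the displacement of that same layer, and a displacement of this size does not affect the law of large numbers.
One induction then gives the Gaussian process limit, the limiting kernel, and its time invariance, without Gr\"onwall's inequality, Hessians, or random matrix estimates.
The statements at initialization hold for every Lipschitz activation.
Time invariance holds whenever the derivative of the activation is continuous almost everywhere, and a counterexample shows that it is false if this condition is omitted.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background -- Hybrid networks and their neural tangent kernel}

Under gradient descent, the output of a neural network evolves according to the neural tangent kernel (NTK), the Gram matrix of its parameter gradients.
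Jacot, Gabriel, and Hongler \cite{jacot} proved that this kernel becomes deterministic and constant in time as the widths tend to infinity.
Training then reduces to a kernel method.

Nakaji, Tezuka, and Yamamoto \cite{nty} brought this theory to the qcNN, whose inputs are expectation values of randomly rotated local observables.
Their Theorems 3 and 4 identify the initial output as a Gaussian process built from the projected quantum kernel of Ref.~\cite{huang}.
Their main result, Theorem 5, states that the quantum neural tangent kernel (QNTK) converges to an explicit time-invariant limit.

The proof in Ref.~\cite{nty} consists of an entrywise integration over unitary 2-designs and two inductions on the depth.
It treats the weights as independent Gaussians, so it applies at time zero.
Training destroys this independence, and the known ways of dealing with the loss are considerably longer than the calculation at initialization.
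It is therefore desirable to have one short argument for the whole statement.

\subsection{Our contribution}

We give a self-contained proof of Theorems 3, 4, and 5 of Ref.~\cite{nty}, including positive times.
The widths tend to infinity one after another, as in the proofs of Refs.~\cite{nty,jacot}.
The main points are as follows.
\begin{itemize}
\item
The quantum covariance follows from the symmetries of the Pauli strings, with no integration formula.

\item
We put the supremum over a ball of parameters inside the induction hypothesis.
The kernel of a layer at a single input is $JJ^T$, where $J$ is the Jacobian of the layer.
The hypothesis therefore already says that the preactivations move a bounded Euclidean distance, however many of them there are.
The next kernel is an average over these neurons and is insensitive to such a movement.

\item
The dynamics enters only through a one-line energy inequality, which keeps the parameters in the ball.
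Any nonnegative $C^1$ cost is allowed, and the kernel need not be positive definite.

\item
At time zero we assume only that the activation is Lipschitz.
At positive times we also assume that its derivative is continuous almost everywhere, which covers ReLU and every $C^1$ Lipschitz function.
This condition is not in the statement of Ref.~\cite{nty}, but we show that without it the statement fails, even for an everywhere differentiable activation.
\end{itemize}

\subsection{Related works}

The closest complete proof is that of the classical theorem in Ref.~\cite{jacot}.
The recursion \eqref{eq:recursion} below and its use at initialization come from that paper.
Time invariance is proved there by a further induction over subnetworks driven by back-propagated training directions.
That proof needs a bounded second derivative, a lemma on the drift of the weight matrices, and Gr\"onwall estimates.
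It already uses the kernel of a subnetwork to describe how the outputs of the subnetwork move.
Our inequality \eqref{eq:displacement} is a static version of this idea, and it makes the drift lemma and the differential inequalities unnecessary.

Working on a ball is also an established idea.
Lee et al.~\cite{lee} prove a local Lipschitz bound for the Jacobian, and Liu, Zhu, and Belkin \cite{liu} bound the Hessian.
Both use norms of Gaussian matrices and a Lipschitz derivative of the activation, and both need a separate theorem to identify the kernel at initialization.
The two stages are also separate in the treatment of Eilers et al.~\cite{eilers} and in the recent machine-checked proof for two layers \cite{zhu}.
Deep ReLU networks are handled by perturbation estimates specific to ReLU \cite{arora}, and general architectures in discrete time by tensor programs \cite{yang}; see the survey \cite{survey}.
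These works give rates or allow the widths to grow together, which is beyond what is proved in Ref.~\cite{nty} or here.

Our auxiliary tools are standard.
The symmetry argument is a Pauli twirl \cite{dankert}.
The regularization \eqref{eq:envelope} is Moreau's \cite{moreau}, used in the same way as in distributionally robust optimization \cite{blanchet}.
The energy inequality \eqref{eq:energy} is used for lazy training in Ref.~\cite{boix}, where it is traced to Ref.~\cite{chizat}.
The activation in our counterexample is a variant of Pompeiu's function \cite{pompeiu}.
What we add is the observation that the induction closes on a ball with no separate stability estimate.

\subsection{Structure of the paper}

Section~\ref{sec:prelim} fixes the model and the meaning of the limit.
Section~\ref{sec:proof} states the results and explains how they fit together, and Section~\ref{sec:conclusion} summarizes.
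The main theorem is proved in Appendices~\ref{app:cov}--\ref{app:main}.
Appendix~\ref{app:counter} contains the counterexample, on which nothing else depends.

\section{Preliminary: qcNN and quantum neural tangent kernel}
\label{sec:prelim}

\subsection{Problem settings}

We use the model of Ref.~\cite{nty}.
An input $\x$ is encoded in a state of $n_Q$ blocks of $m$ qubits, and $\rho^k_{\x}$ denotes the reduced state of block $k$.
Fix a traceless Hermitian operator $\mathcal{O}$ on $m$ qubits.
The quantum part returns the features
\begin{equation}
f^Q(\x)_i=\sum_{k=1}^{n_Q}\Trace\left(U_i^{k\dagger}\mathcal{O}U_i^k\rho^k_{\x}\right),\qquad i=1,\dots,n_0,
\end{equation}
where the $U_i^k$ are drawn independently from a unitary 2-design and are not trained.
The classical part is
\begin{equation}
\alpha^{(0)}=f^Q,\qquad
z^{(\ell+1)}=\frac{1}{\sqrt{n_\ell}}W^{(\ell)}\alpha^{(\ell)}+\xi b^{(\ell)}\in\mathbb{R}^{n_{\ell+1}},\qquad
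\alpha^{(\ell)}=\sigma(z^{(\ell)})\quad(\ell\geq1).
\end{equation}
As in the proofs of Ref.~\cite{nty}, the output is $f_\theta=z^{(L)}$ with $n_L=1$.
The vector $\theta$ lists all weights and biases.
Its initial value $\theta(0)$ is a standard Gaussian vector independent of the unitaries.
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

The activation $\sigma$ is $\Lambda$-Lipschitz.
We denote its derivative by $\dot\sigma$, extended to the null set of nondifferentiability as a Borel function bounded by $\Lambda$.
The Jacobians $J^{(\ell)}(\x)=\partial z^{(\ell)}(\x)/\partial\theta$ and all gradients are computed by the chain rule with $\dot\sigma$.
For absolutely continuous $g$ one has $(\sigma\circ g)'=\dot\sigma(g)g'$ almost everywhere \cite{serrin}; for differentiable $\sigma$ this is the ordinary chain rule.
Hence $dz^{(\ell)}/dt=J^{(\ell)}\,d\theta/dt$ almost everywhere along any absolutely continuous path of parameters.

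The cost is $\mathcal{L}(\theta)=\mathcal{C}(f_\theta(\x^1),\dots,f_\theta(\x^{N_D}))$ for a fixed nonnegative $C^1$ function $\mathcal{C}$, such as the squared error or the binary cross entropy.
A \textit{training trajectory} is an absolutely continuous path starting at $\theta(0)$ and satisfying
\begin{equation}
\label{eq:flow}
\dot\theta(t)=-\eta\nabla\mathcal{L}(\theta(t))
\end{equation}
for almost every $t$, where $\eta>0$.
We do not assume uniqueness.

\subsection{Definition of QNTK}

For each layer define a scalar and an $n_\ell\times n_\ell$ matrix, both functions of $\theta$:
\begin{equation}
S^{(\ell)}(\x,\x')=\frac{\alpha^{(\ell-1)}(\x)\cdot\alpha^{(\ell-1)}(\x')}{n_{\ell-1}}+\xi^2,\qquad
K^{(\ell)}(\x,\x')=J^{(\ell)}(\x)J^{(\ell)}(\x')^T.
\end{equation}
The QNTK $K_Q(\x,\x',t)$ is the value of $K^{(L)}(\x,\x')$ at $\theta(t)$.
We omit the arguments of a kernel when they are $(\x,\x')$.
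Separating $W^{(\ell)}$ and $b^{(\ell)}$ from the earlier parameters gives, at every $\theta$,
\begin{equation}
\label{eq:recursion}
K^{(1)}=S^{(1)}I,\qquad
K^{(\ell+1)}=S^{(\ell+1)}I+\frac{1}{n_\ell}W^{(\ell)}D(\x)K^{(\ell)}D(\x')W^{(\ell)T},
\end{equation}
where $D(\x)$ is diagonal with entries $\dot\sigma(z_i^{(\ell)}(\x))$.

\subsection{Infinite width limit}

The limiting kernels of Ref.~\cite{nty} are
\begin{equation}
\label{eq:limits}
\begin{split}
\Th{1}=\Sig{1}&=\frac{\Trace(\mathcal{O}^2)}{2^{2m}-1}\sum_{k=1}^{n_Q}\left(\Trace(\rho^k_{\x}\rho^k_{\x'})-\frac{1}{2^m}\right)+\xi^2,\\
\Sig{\ell+1}&=\E\left[\sigma(h(\x))\sigma(h(\x'))\right]+\xi^2,\qquad
\dSig{\ell}=\E\left[\dot\sigma(h(\x))\dot\sigma(h(\x'))\right],\\
\Th{\ell+1}&=\Th{\ell}\dSig{\ell}+\Sig{\ell+1},
\end{split}
\end{equation}
where $h$ is a centered Gaussian process with covariance $\Sig{\ell}$.

Following the proofs in Refs.~\cite{nty,jacot}, we send $n_0$ to infinity first, then $n_1$, and so on.
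Thus ``$Y\to0$ as $n_0,\dots,n_\ell\to\infty$'' means
\begin{equation}
\limsup_{n_\ell\to\infty}\cdots\limsup_{n_0\to\infty}\Prob(|Y|>\epsilon)=0\qquad\text{for all }\epsilon>0,
\end{equation}
with outer probability for suprema.
Convergence in law is defined with the same order of limits and bounded continuous test functions.

\section{Proposed proof}
\label{sec:proof}

\subsection{Theorems}

We start with the only fact about the quantum part that is needed.

\begin{lemma}
\label{lem:cov}
For all inputs, $\E[f^Q(\x)_if^Q(\x')_i]+\xi^2=\Sig{1}(\x,\x')$.
\end{lemma}

\noindent
This formula is due to Ref.~\cite{nty}; Appendix~\ref{app:cov} derives it by symmetry.
The second lemma says that the law of large numbers survives any perturbation of bounded total size, even one chosen after the sample has been seen.

\begin{lemma}
\label{lem:lln}
Write $n=n_\ell$.
Suppose that, for each fixed $n$, random vectors $X_1,\dots,X_n\in\mathbb{R}^p$ converge jointly in law to independent copies of a square-integrable vector $X$ as $n_0,\dots,n_{\ell-1}\to\infty$.
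Let $\varphi$ be a Borel function that is almost surely continuous at $X$ and satisfies $|\varphi(u)|\leq C(1+|u|^2)$.
Then, for every fixed $r\geq0$, as $n_0,\dots,n_\ell\to\infty$,
\begin{equation}
\sup\left\{\Big|\frac1n\sum_{i=1}^n\varphi(v_i)-\E\varphi(X)\Big|\ :\ \sum_{i=1}^n|v_i-X_i|^2\leq r\right\}\to0.
\end{equation}
\end{lemma}

\noindent
See Appendix~\ref{app:lln} for the proof.
Applying this lemma to the recursion \eqref{eq:recursion} yields convergence on the whole ball $B_R=\{\theta:|\theta-\theta(0)|\leq R\}$.

\begin{theorem}
\label{thm:ball}
Let $\sigma$ be Lipschitz and fix $R\geq0$.
If $R>0$, assume that $\dot\sigma$ is continuous at almost every point.
For $1\leq\ell\leq L$, any fixed $n_\ell$, and all $\x,\x'$, as $n_0,\dots,n_{\ell-1}\to\infty$,
\begin{equation}
\label{eq:ball}
\sup_{B_R}\big|S^{(\ell)}-\Sig{\ell}\big|\to0,\qquad
\sup_{B_R}\big\|K^{(\ell)}-\Th{\ell}I\big\|\to0.
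\end{equation}
\end{theorem}

\noindent
Appendix~\ref{app:ball} gives the induction.
Its key step is that \eqref{eq:ball} with $\x=\x'$ bounds $\|J^{(\ell)}\|$ on the ball by a constant that does not depend on $n_\ell$.
This supplies the constant $r$ in Lemma~\ref{lem:lln} for the next layer.

\subsection{Consequence of Theorem~\ref{thm:ball}}

Along a training trajectory we have $d\mathcal{L}/dt=-|\dot\theta|^2/\eta$.
Since $\mathcal{L}\geq0$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:energy}
|\theta(t)-\theta(0)|^2\leq t\int_0^t|\dot\theta(s)|^2ds\leq\eta t\,\mathcal{L}(\theta(0)).
\end{equation}
The initial cost is bounded in probability, so Theorem~\ref{thm:ball} applies to the whole trajectory up to any fixed time.
We arrive at the main theorem.

\begin{theorem}
\label{thm:main}
{\bf (Theorems 3, 4, and 5 of \cite{nty})}
Let $\sigma$ be Lipschitz and $L\geq1$.
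As $n_0,\dots,n_{L-1}\to\infty$, the following hold.
\begin{itemize}
\item[(i)] On every finite set of inputs, $f_{\theta(0)}$ converges in law to the centered Gaussian process with covariance $\Sig{L}$.
\item[(ii)] For all $\x,\x'$, $K_Q(\x,\x',0)\to\Th{L}(\x,\x')$.
\item[(iii)] If $\dot\sigma$ is continuous at almost every point, then for all $\x,\x'$, every $T<\infty$, and every choice of training trajectory,
\begin{equation}
\sup_{0\leq t\leq T}\big|K_Q(\x,\x',t)-\Th{L}(\x,\x')\big|\to0.
\end{equation}
\end{itemize}
\end{theorem}

\noindent
The deduction is written out in Appendix~\ref{app:main}.
When $\sigma$ is $C^1$, a trajectory exists for all times by Peano's theorem and \eqref{eq:energy}.

\subsection{When may time invariance fail?}

Each neuron moves very little during training.
If $\dot\sigma$ vanishes on a dense set, however, a very small movement can remove the entire contribution of the earlier layers to the kernel.
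For this reason the hypothesis in (iii) cannot be dropped.

\begin{theorem}
\label{thm:counter}
There is an everywhere differentiable, $1$-Lipschitz activation with the following property.
For $L=2$, $\xi=1$, one training input $\x$, and $\mathcal{L}=f_\theta(\x)^2/2$, there are solutions of \eqref{eq:flow}, valid at every $t\geq0$, such that
\begin{equation}
K_Q(\x,\x,t)\to\Sig{2}(\x,\x)<\Th{2}(\x,\x)\qquad\text{for every }t>0.
\end{equation}
\end{theorem}

\noindent
The construction is in Appendix~\ref{app:counter}.
It uses nonuniqueness of the flow.
Asking only for one well-behaved trajectory does not help either, because for other differentiable Lipschitz activations no trajectory exists; see the remark in that appendix.

\section{Conclusion}
\label{sec:conclusion}

The Gaussian process limit of the qcNN, the formula for its QNTK, and the time invariance of the QNTK all follow from one induction carried out on a ball of parameters.
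The quantum part enters only through the limit of $S^{(1)}$.
The same proof therefore gives the classical NTK theorem for gradient flow, without the bounded second derivative assumed in Ref.~\cite{jacot}.
The argument uses the sequential order of the limits and gives no rate of convergence.
Whether a comparably short proof exists for widths that grow together is a question for future work.

\appendix

\section{Proof of Lemma~\ref{lem:cov}}
\label{app:cov}

\begin{proof}
Let $d=2^m$ and expand $A=U^\dagger\mathcal{O}U=\sum_Pa_PP$ over the $d^2-1$ nonidentity Pauli strings.
To compute moments of $A$ of order at most two we may take $U$ to be Haar distributed, by the definition of a 2-design.
The law of $A$ is then invariant under unitary conjugation.

Conjugation by a Pauli string that anticommutes with $P$ flips the sign of $a_P$, so $\E a_P=0$.
For $P\neq P'$, a string that anticommutes with $PP'$ flips the sign of $a_Pa_{P'}$, so $\E a_Pa_{P'}=0$.
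All the $P$ have the same eigenvalues and multiplicities, hence are unitarily conjugate, so the numbers $\E a_P^2$ are equal.
Their sum is $\Trace(\mathcal{O}^2)/d$.
For states $\rho,\rho'$, Parseval's identity now gives
\begin{equation}
\E\left[\Trace(A\rho)\Trace(A\rho')\right]
=\frac{\Trace(\mathcal{O}^2)}{d(d^2-1)}\sum_P\Trace(P\rho)\Trace(P\rho')
=\frac{\Trace(\mathcal{O}^2)}{d^2-1}\left(\Trace(\rho\rho')-\frac1d\right).
\end{equation}
The contributions of different blocks are independent and centered, so their covariances add.
\end{proof}

\section{Proof of Lemma~\ref{lem:lln}}
\label{app:lln}

\begin{proof}
For $\lambda>2C$ set
\begin{equation}
\label{eq:envelope}
\varphi_\lambda(u)=\sup_v\left\{\varphi(v)-\lambda|v-u|^2\right\}.
\end{equation}
The expression in braces is at most $C(1+2|u|^2)-(\lambda-2C)|v-u|^2$.
Hence $\varphi(u)\leq\varphi_\lambda(u)\leq C(1+2|u|^2)$, and $\varphi_\lambda(u)\to\varphi(u)$ as $\lambda\to\infty$ wherever $\varphi$ is continuous.
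Also $\varphi_\lambda$ is continuous, because $\varphi_\lambda(u)+\lambda|u|^2$ is a real-valued supremum of affine functions and so is convex.

Given $\epsilon>0$, use dominated convergence to fix $\lambda$ with $\E\varphi_\lambda(X)\leq\E\varphi(X)+\epsilon$.
Every admissible $(v_i)$ satisfies
\begin{equation}
\frac1n\sum_i\varphi(v_i)\leq\frac1n\sum_i\varphi_\lambda(X_i)+\frac{\lambda r}{n}.
\end{equation}
For fixed $n$, the average on the right converges in law to an average of $n$ independent copies of $\varphi_\lambda(X)$.
Letting $n\to\infty$, the weak law of large numbers shows that the right side is at most $\E\varphi(X)+2\epsilon$ with probability tending to one.
The same argument for $-\varphi$ gives the lower bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:ball}}
\label{app:ball}

We first record two direct consequences of the definitions.
\begin{itemize}
\item[(a)]
At $\theta(0)$, given $\alpha^{(\ell-1)}$, the coordinates $z_i^{(\ell)}(\cdot)$ are independent centered Gaussian processes with covariance $S^{(\ell)}$.
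A Gaussian law depends continuously on its covariance.
So if $S^{(\ell)}\to\Sig{\ell}$ and $n_\ell$ is fixed, these coordinates converge jointly in law, on any finite set of inputs, to independent copies of $h\sim\mathcal{N}(0,\Sig{\ell})$.

\item[(b)]
If $\Sig{\ell}(\x,\x)=0$, then $\Th{\ell}(\x,\x')=0$ for all $\x'$.
Indeed, $\Sig{\ell}(\x,\x')=0$ by Cauchy--Schwarz, which settles $\ell=1$.
For $\ell>1$, \eqref{eq:limits} forces either $\sigma\equiv0$, so that $\dSig{\ell-1}=0$, or $\Sig{\ell-1}(\x,\x)=0$, so that $\Th{\ell-1}=0$ by the same claim one layer down.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
For $\ell=1$, the quantity $S^{(1)}$ does not depend on $\theta$ and is an average of bounded i.i.d.\ variables.
It tends to $\Sig{1}$ by Lemma~\ref{lem:cov}, and $K^{(1)}=S^{(1)}I$.

Assume \eqref{eq:ball} for $\ell$.
Write $n=n_\ell$, $z=z^{(\ell)}$, and $W=W^{(\ell)}$.
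Fix $\x,\x'$, the width $n_{\ell+1}$, and indices $j,k\leq n_{\ell+1}$.
To neuron $i$ attach the vector
\begin{equation}
v_i(\theta)=\big(z_i(\x),\,z_i(\x'),\,W_{ji},\,W_{ki}\big)\in\mathbb{R}^4,\qquad X_i=v_i(\theta(0)).
\end{equation}
Keep $n$ fixed for now and let $n_0,\dots,n_{\ell-1}\to\infty$.
The induction hypothesis has three consequences.

First, by (a) and the independence of $W$ and $z$ at initialization, the $X_i$ converge jointly in law to independent copies of $X=(h(\x),h(\x'),g_j,g_k)$.
Here $g$ is a standard Gaussian vector independent of $h$.

Second, put $M=1+\max\{\Th{\ell}(\x,\x),\Th{\ell}(\x',\x')\}$.
With probability tending to one, $\|J^{(\ell)}(\x)\|^2=\|K^{(\ell)}(\x,\x)\|\leq M$ throughout $B_R$, and likewise for $\x'$.
Integrating along the segment from $\theta(0)$ to $\theta\in B_R$ shows that $z(\x)$ and $z(\x')$ each move by at most $\sqrt{M}R$.
Each row of $W$ moves by at most $R$.
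Therefore
\begin{equation}
\label{eq:displacement}
\sup_{\theta\in B_R}\sum_{i=1}^n|v_i(\theta)-X_i|^2\leq r:=2(M+1)R^2,
\end{equation}
and $r$ does not depend on $n$.

Third, replacing $K^{(\ell)}$ by $\Th{\ell}I$ in \eqref{eq:recursion} causes an error of norm at most
\begin{equation}
\frac{\Lambda^2}{n}\big(\|W(0)\|+R\big)^2\sup_{B_R}\big\|K^{(\ell)}-\Th{\ell}I\big\|.
\end{equation}
This tends to zero, because the law of the initial matrix $W(0)$ does not depend on the earlier widths.
Up to this error, $K^{(\ell+1)}_{jk}$ equals $n^{-1}\sum_i\varphi(v_i(\theta))$ on $B_R$, where
\begin{equation}
\label{eq:phi}
\varphi(u,u',w,w')=\delta_{jk}\big(\sigma(u)\sigma(u')+\xi^2\big)+\Th{\ell}\,ww'\dot\sigma(u)\dot\sigma(u').
\end{equation}
This function has quadratic growth, and $\E\varphi(X)=\delta_{jk}\Th{\ell+1}$ by \eqref{eq:limits}.

Now let $n\to\infty$.
By \eqref{eq:displacement}, Lemma~\ref{lem:lln} applied to $\sigma(u)\sigma(u')+\xi^2$ gives the first claim of \eqref{eq:ball} for $\ell+1$.
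Applied to $\varphi$, it gives the second claim entry by entry, provided that $\varphi$ is almost surely continuous at $X$.
If $h(\x)$ or $h(\x')$ has variance zero, the last term of \eqref{eq:phi} vanishes by (b), and $\varphi$ is continuous.
Otherwise both variables have densities and almost surely avoid any given null set.
This completes the induction when $\dot\sigma$ is continuous almost everywhere.

It remains to allow an arbitrary Lipschitz $\sigma$ when $R=0$ and both variances are positive.
Given $\epsilon>0$, density of continuous functions in $L^1$ provides a continuous $\tau$ with $|\tau|\leq\Lambda$ such that $e=|\dot\sigma-\tau|$ satisfies $\E e(h(\x))+\E e(h(\x'))\leq\epsilon$.
The map $s\mapsto\int e\,d\mathcal{N}(0,s)$ is bounded, and it is continuous for $s>0$.
Since $z_i(\x)$ is conditionally Gaussian with variance $S^{(\ell)}(\x,\x)\to\Sig{\ell}(\x,\x)$, we get $\E e(z_i(\x))\to\E e(h(\x))$, and likewise for $\x'$.
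Moreover, $W$ is independent of $z$ and $\E|W_{ji}W_{ki}|\leq1$.
Replacing $\dot\sigma$ by $\tau$ in \eqref{eq:phi} thus changes $n^{-1}\sum_i\varphi(X_i)$ by at most $|\Th{\ell}|\Lambda\epsilon+o(1)$ in $L^1$, and changes $\E\varphi(X)$ by at most $|\Th{\ell}|\Lambda\epsilon$.
Lemma~\ref{lem:lln} applies after the replacement, and $\epsilon$ is arbitrary.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Theorem~\ref{thm:ball} with $\ell=L$ and $R=0$ gives (ii), and together with (a) it gives (i).
For (iii), inequality \eqref{eq:energy} shows that for every $R>0$
\begin{equation}
\Prob\Big(\sup_{t\leq T}\big|K_Q(\x,\x',t)-\Th{L}\big|>\epsilon\Big)
\leq\Prob\big(\eta T\mathcal{L}(\theta(0))\geq R^2\big)+\Prob\Big(\sup_{B_R}\big|K^{(L)}-\Th{L}\big|>\epsilon\Big).
\end{equation}
The last term vanishes in the limit by Theorem~\ref{thm:ball}.
By (i), $\mathcal{L}(\theta(0))$ converges in law to a finite random variable, so the limit superior of the first term on the right tends to zero as $R\to\infty$.
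\end{proof}

\section{Proof of Theorem~\ref{thm:counter}}
\label{app:counter}

\begin{proof}
Enumerate the rationals as $q_1,q_2,\dots$ and set
\begin{equation}
\gamma(u)=1+\sum_{k\geq1}2^{-k}|u-q_k|^{-1/2},\qquad
H(u)=\int_0^u\gamma(v)\,dv,\qquad
\sigma(u)=\int_0^u\frac{dv}{\gamma(v)}.
\end{equation}
The function $\gamma$ is locally integrable, lower semicontinuous, and infinite at every rational.
We claim that $H'=\gamma\in[1,\infty]$ and $\dot\sigma=1/\gamma$ at every $u$.
If $\gamma(u)=\infty$, this follows from lower semicontinuity.
Suppose $\gamma(u)<\infty$.
The average of $|v-q|^{-1/2}$ over an interval with endpoint $u$ is at most $4|u-q|^{-1/2}$, as one sees by separating lengths below and above $|u-q|/2$.
By dominated convergence for the series, the average of $|\gamma(v)-\gamma(u)|$ tends to zero as the interval shrinks.
So does the average of the smaller quantity $|1/\gamma(v)-1/\gamma(u)|$, which proves the claim.

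Thus $\sigma$ is differentiable and $1$-Lipschitz, and $\dot\sigma$ vanishes at the rationals but is positive almost everywhere.
The inverse $G=H^{-1}$ is $1$-Lipschitz and satisfies $G'=\dot\sigma\circ G$ everywhere.

Write $n=n_1$, $z_i=z_i^{(1)}(\x)$, $w_i=W^{(1)}_{1i}$, $b=b^{(1)}$, and $s=S^{(1)}(\x,\x)\geq1$.
With $f=n^{-1/2}\sum_iw_i\sigma(z_i)+b$, the flow \eqref{eq:flow} gives
\begin{equation}
\label{eq:system}
\dot z_i=-\frac{\eta sfw_i}{\sqrt n}\dot\sigma(z_i),\qquad
\dot w_i=-\frac{\eta f}{\sqrt n}\sigma(z_i),\qquad
\dot b=-\eta f.
\end{equation}
Conversely, a solution of \eqref{eq:system} lifts to a solution of \eqref{eq:flow} by moving the incoming parameters of neuron $i$ along the constant vector $\nabla z_i$.
Put $z_i=G(p_i)$ and replace the first equation by $\dot p_i=-\eta sfw_i/\sqrt n$.
The resulting system in $(p,w,b)$ is locally Lipschitz, and its solutions solve \eqref{eq:system}.

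Almost surely $f$ and all $w_i$ are nonzero at time zero.
Near the initial state each $p_i$ is then strictly monotone, so $z_1$ is rational at arbitrarily small positive times.
At one such time switch its equation to $\dot p_1=0$.
Since $\dot\sigma(z_1)=0$, \eqref{eq:system} continues to hold, including at the switching time.
Freeze $z_2,\dots,z_n$ in turn in the same way.
We can finish before time $1/n$, and so quickly that $S^{(2)}(\x,\x)$ changes by less than $1/n$.
From then on $(w,b)$ solves a linear equation, so the trajectory exists for all times.

For $t\geq1/n$ we have $D(\x)=0$, and \eqref{eq:recursion} gives $K_Q(\x,\x,t)=S^{(2)}(\x,\x)$.
This tends to $\Sig{2}(\x,\x)$ by Theorem~\ref{thm:ball} with $R=0$.
Finally, $\Th{2}-\Sig{2}=\Sig{1}\dSig{1}$ is positive at $(\x,\x)$, because $\Sig{1}(\x,\x)\geq1$ and $\dot\sigma>0$ almost everywhere.
\end{proof}

\noindent{\bf Remark:}
There are differentiable functions with bounded derivative that are monotone on no interval \cite{katznelson}.
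For such a $\sigma$, with probability tending to one some neuron has $fw_i\dot\sigma(z_i)\neq0$ at time zero, and then \eqref{eq:system} has no solution.
Indeed, on a short initial interval $z_i$ would be continuous and nonconstant, while $d\sigma(z_i)/dt=-\eta sfw_i\dot\sigma(z_i)^2/\sqrt n$ would not change sign.
Evaluating $\sigma(z_i)$ at the first times at which $z_i$ reaches each value would show that $\sigma$ is monotone on an interval.

\end{document}
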